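# An Arithmetic Positivstellensatz and the Order of the Jacobian SDP Relaxation with Finite Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks at which order Nie's Jacobian SDP relaxation becomes exact. Take a problem in $n$ variables with $m$ inequalities, any number of equations, and degrees at most $d\ge2$. If the minimum is attained and the feasible set has finitely many singular points, we prove exactness at order $2^{O(n^2)}((m+1)d)^{O(n)}$. On a nonsingular example the sum-of-squares relaxation needs order at least $d^{n-3}/2$. Hence the worst-case order is $d^{\Theta(n)}$ when $n\ge4$ and $d\ge\max\{2^n,m\}$. The main tool is a Positivstellensatz with the same degree bound. For integer data of bit length $\tau$, the logarithms of its coefficients are at most $\tau$ times that bound, and it is rational if a ball constraint is present. In both bounds the exponent of $d$ is optimal up to a constant factor. We apply the result to minimizing rational functions.

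## 1. Introduction

Consider the polynomial optimization problem

$$
f_{\min}:=\inf_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h_1(x)=\cdots=h_{m_1}(x)=0,\quad g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0, \tag{1}
$$

in which all degrees are at most $d\ge2$. Let $S$ be its feasible set. We call a point of $S$ *singular* if the gradients of the $h_i$ and of the active $g_j$ are linearly dependent there.

Nie [14] added Jacobian minors to the constraints of (1). He proved that, if the minimum is attained and the constraints are nonsingular, the resulting semidefinite programming (SDP) relaxations are exact from some order $N^*$ on. Guo, Wang and Zhou [3] allowed finitely many singularities and used the method to minimize rational functions. Neither paper estimates $N^*$, and Nie raised this as an open question.

An explicit order is known when the equations define a finite set with no points at infinity, under a nonsingularity condition [5]. In general, one must certify that certain components of the Jacobian variety contain no feasible point, which requires the Positivstellensatz [18]. The best published degree bound for it that we know, independent of the coefficients, is the tower of five exponentials of Lombardi, Perrucci and Roy [10]. The order bounds in [11, 12] inherit this tower. The recent bounds in [4, 19] depend on how close a polynomial is to having a zero. The known lower bound is singly exponential [2]. Over $\mathbb C$, in contrast, the degrees and logarithmic heights in the Nullstellensatz are known to be essentially $d^n$ and $\tau d^n$ [8, 9].

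In this paper, we determine the exponent of $d$ in the real case up to a constant factor.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. If $f_{\min}$ is attained and $S$ has finitely many singular points, then the primal and dual Jacobian SDP relaxations both have value $f_{\min}$ at every order $N\ge(2^n(m_2+1)d)^{Cn}$.*

This follows from a real counterpart of the arithmetic Nullstellensatz. Write $g_\nu=g_1^{\nu_1}\cdots g_m^{\nu_m}$ for $\nu\in\{0,1\}^m$.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $g_1,\ldots,g_m\in\mathbb R[x]$ have degrees at most $d\ge2$, and suppose $g_1\ge0,\ldots,g_m\ge0$ has no solution in $\mathbb R^n$. Put $B=(2^nmd)^{Cn}$.*

*(a) There are sums of squares $\sigma_\nu$ with*

$$
-1=\sum_\nu\sigma_\nu g_\nu,\qquad \deg(\sigma_\nu g_\nu)\le B. \tag{2}
$$

*(b) If the $g_j$ have integer coefficients of absolute value at most $2^\tau$, $\tau\ge1$, then the coefficients of the $\sigma_\nu$ can also be bounded by $2^{\tau B}$ in absolute value.*

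*(c) If in addition some $g_j$ is $R-\sum x_i^2$ with $R\ge1$, then the $\sigma_\nu$ can be given rational positive semidefinite Gram matrices with entries of bit length at most $\tau B$.*

Equations are covered by the single inequality $-\sum h_i^2\ge0$. Section 4.3 gives the lower bounds $d^{n-3}/2$ for the order, $d^{n-2}$ for the degree, and about $\tau d^{n-1}$ for the logarithm of the coefficients. We do not know whether the factor $2^{O(n^2)}$ is needed, so for fixed $d$ a gap remains.

The proof is by duality. If no certificate of low degree exists, we construct "averaged signs" that behave locally like an ordering of $\mathbb R(x)$. They let us count real points through trace forms. Iterated Jacobians then remove the variables one at a time, until a true real point appears.

Several ingredients are classical. The choice of signs imitates the Baer–Krull theorem, and we use the Tsen–Lang count as Pfister did [17]. Hermite's forms, Sylvester's law and Thom's lemma also occur in [10]. The elimination step is an algebraic form of Khovanskii's Rolle theorem [7], proved by the Euler–Jacobi argument of Petrovsky, Oleinik and Khovanskii [6].

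Section 2 constructs the averaged signs. Section 3 proves Theorem 1.2. In Section 4 we deduce Theorem 1.1, treat rational functions, and give the examples.

**Notation.** We write $K=\mathbb R(x_1,\ldots,x_n)$, and $\mathbb R[x]_k$ for the polynomials of degree at most $k$. SOS means sum of squares. The preordering $P(g)$ consists of the sums $\sum\sigma_\nu g_\nu$ with $\sigma_\nu$ SOS. The norm $\|u\|$ is the sum of the absolute values of the coefficients of $u$. All constants in $O(\cdot)$ are absolute.

## 2. Averaged Signs of Polynomials

In this section, $g_1,\ldots,g_m$ are nonzero and have degrees at most $d$. We first attach probability distributions to additive relations among polynomials. Then we prove a rank bound and use it to define the signs.

**Assumption 2.1.** There is no identity $\sum\sigma_\nu g_\nu=0$ in which the $\sigma_\nu$ are SOS of degree at most $2k$ and are not all zero.

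Under this assumption, $0$ is outside the compact convex hull of $\{g_\nu u^2:u\in\mathbb R[x]_k,\ \|u\|=1\}$. So we can fix a linear functional $L$ with

$$
L(g_\nu u^2)>0\qquad\text{for all }\nu\text{ and all }0\ne u\in\mathbb R[x]_k.
$$

**Definition 2.2.** A *sign map* is a homomorphism $\chi:K^*\to\{\pm1\}$ with $\chi(-1)=-1$ and $\chi(g_j)=1$ for all $j$. A *triple* consists of nonzero polynomials $a_1,a_2,a_3$ with sum zero. We say that $\chi$ *respects* it if the $\chi(a_i)$ are not all equal.

**Theorem 2.3.** *Let $\Delta\ge2$ be an integer. Suppose Assumption 2.1 holds with $k\ge(2^nmd\Delta)^{C_0}$, where $C_0$ is a suitable absolute constant. Then there is a function $s:\mathbb R[x]_\Delta\setminus\{0\}\to[-1,1]$ with two properties.*

*(a) Given at most $\Delta$ nonzero polynomials $u_i$ and at most $\Delta$ triples, all of degree at most $\Delta$, there is a random sign map $\chi$ that respects the triples and satisfies $|s(u_i)-\mathbb E\chi(u_i)|\le1/\Delta$ for all $i$.*

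*(b) If $u_j\to u\ne0$ in $\mathbb R[x]_\Delta$, then $|s(u_j)-s(u)|\le1/\Delta$ for large $j$.*

### 2.1. Random choices on triples

A *choice* $c$ on a finite set $R$ of triples selects an index $i$ in each triple. Let $H(c)\subseteq K^*$ be the group generated by the squares, the $g_j$, and one element for each triple, namely $-a_ja_l$ where $\{i,j,l\}=\{1,2,3\}$. We call $c$ *consistent* if $-1\notin H(c)$. A sign map that is trivial on $H(c)$ respects all triples of $R$.

**Lemma 2.4.** *Let $M\ge2$, and suppose Assumption 2.1 holds with $k$ at least a sufficiently large absolute power of $nmdM$. Each set $R$ of at most $M$ triples of degree at most $M$ carries a probability distribution $\Pr_R$ on its choices, such that:*

*(a) the inconsistent choices have total probability at most $1/M$;*

*(b) for $R\subseteq R'$, the marginal of $\Pr_{R'}$ on $R$ is within $1/M$ of $\Pr_R$ in total variation;*

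*(c) if $u_j\to u\ne0$ and $u_j\ne u$, then for the single triple $(u_j,-u,u-u_j)$ the probability of index $3$ tends to $1$.*

*Proof.* Take $e=O(\log M)$ with $(1+3\cdot9^{-e})^M\le1+1/M$. For a triple put

$$
w_0=(a_1a_2a_3)^{2e},\qquad w_i=\big((a_j-a_l)a_ja_l\big)^{2e},\qquad W=w_1+w_2+w_3.
$$

Since $(a_j-a_l)^2-a_i^2=-4a_ja_l$, we have

$$
w_i-w_0=-a_ja_l\cdot\mathrm{SOS}. \tag{3}
$$

If three real numbers have sum zero and $a_i$ has the least absolute value, then $|a_j-a_l|\ge3|a_i|$. Thus $W-9^ew_0$ is a nonnegative binary form in $a_1,a_2$, and so it is SOS. In particular $W\ne0$.

Let $\Gamma=g_1\cdots g_m$. Let $W_R$ be the product of the $W$'s over $R$, and let $w_c$ be the product of the $w_i$'s selected by $c$. Then $\sum_cw_c=W_R$ and $\deg W_R\le6eM^2$. Put $\kappa=12neM^3$. Choose a basis $v_1,\ldots,v_r$ of $\mathbb R[x]_\kappa$ that is orthonormal for

$$
\langle u,v\rangle_R=L(\Gamma^2W_R^2uv),
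$$

and define

$$
\Pr\nolimits_R(c)=\frac1r\sum_{i=1}^rL(\Gamma^2W_Rw_cv_i^2). \tag{4}
$$

These numbers are nonnegative, add up to $1$, and do not depend on the orthonormal basis. All degrees in this proof are $(nmdM)^{O(1)}$, so the positivity of $L$ applies throughout.

(a) Write $a\preceq b$ if $\Gamma^2(b-a)\in P(g)$. Let $c$ be inconsistent. For some $I\subseteq R$, the product of the selected elements $-a_ja_l$ equals $-g_\nu h^2$ with $h\in K^*$. Since $(g_\nu h)^2$ is a polynomial, so is $\Gamma h$. By (3), $\prod_I(w_i-w_0)\preceq0$.

Expanding shows that $\prod_I(w_i+w_0)+\prod_I(w_i-w_0)-2\prod_Iw_i$ is SOS. Hence $2\prod_Iw_i\preceq\prod_I(w_i+w_0)$. Including the remaining triples gives

$$
w_c\preceq\prod_R(w_i+w_0)-w_c.
$$

The right side is SOS for every choice. Summing over choices, we obtain

$$
\sum_{c\ \text{inconsistent}}w_c\ \preceq\ \prod_R(W+3w_0)-W_R\ \preceq\ W_R/M.
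$$

Substitution in (4) proves (a).

(b) Write $W_{R'}=W_RU$. The marginal of $\Pr_{R'}$ is given by (4) for $R$, with a $\langle\cdot,\cdot\rangle_R$-orthonormal basis of $U\mathbb R[x]_\kappa$ in place of one of $\mathbb R[x]_\kappa$. Both spaces lie in $\mathbb R[x]_{\kappa+\deg U}$, whose dimension $r'$ satisfies

$$
r'/r\le(1+\deg U/\kappa)^n\le1+1/M.
$$

Extend both bases to orthonormal bases of this larger space. Then both distributions are dominated by one measure of total mass $r'/r$, which proves (b).

(c) Here $w_1,w_2\to0$ and $W\to(2u^3)^{2e}$. The inner products converge to a definite one, so (4) tends to zero for the indices $1$ and $2$. ∎

### 2.2. A rank bound

For a list $\mathcal B$ of nonzero polynomials, let $\operatorname{rk}_c\mathcal B$ be the dimension of its span in the $\mathbb F_2$-vector space $K^*/{\pm H(c)}$.

**Lemma 2.5.** *Let $\mathcal B$ have $b$ members, of degree at most $\Delta$. There is a set of at most $(b^2+1)4^{n+1}$ triples, of degree at most $(4n+2)b\Delta$, on which every choice satisfies $\operatorname{rk}_c\mathcal B\le4n+4$.*

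*Proof.* First let $a_1+\cdots+a_r=0$ with nonzero terms. We claim that at most $r$ triples force two of the terms to be congruent modulo $\pm H(c)$, whatever $c$ is. Pass to a minimal vanishing subsum. The case $r=2$ is clear. Otherwise put $p_i=a_1+\cdots+a_i$ and take the triples $(p_{i-1},a_i,-p_i)$ for $2\le i<r$. Each makes two of its members congruent. By induction, either two terms are congruent, or each $p_i$ is congruent to some $a_j$ with $j\le i$. The claim follows because $p_{r-1}=-a_r$.

Next let $t=2^{n+1}$, and let $f_1,\ldots,f_t$ be products of sublists of $\mathcal B$. Consider the equation $\sum f_iz_i^2=0$ in complex polynomials of degree at most $nb\Delta$. It is a homogeneous system in their coefficients. It has fewer equations than unknowns, since $(2+1/n)^n<t$. So it has a nonzero solution $z=u+\sqrt{-1}\,v$, with $u,v$ real.

If $u,v$ are dependent over $K$, a nonzero one of them is a real solution. Otherwise $\sum f_iu_i^2=\sum f_iv_i^2$ and $\sum f_iu_iv_i=0$, and the Cauchy–Binet formula gives the nontrivial relation

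$$
\sum_{i<j}f_if_j(u_iv_j-u_jv_i)^2-\Big(\sum_if_iu_i^2\Big)^2=0.
$$

In both cases the claim provides at most $t^2$ triples of the stated degree with this effect: for every choice, the product of the $f_i$ over some two or four distinct indices lies in $\pm H(c)$.

Now identify sublists with vectors in $\mathbb F_2^b$, and pick the $f_i$ independently and uniformly. Fix a subspace $V$ of codimension at least $4n+5$. The probability that some such product lies in $V$ is at most $t^42^{-4n-5}=1/2$. There are at most $2^{b^2}$ subspaces. Hence there are $b^2+1$ tuples such that, for each such $V$, one tuple has none of these products in $V$.

Take the triples of all these tuples. For every choice, the kernel of $\mathbb F_2^b\to K^*/{\pm H(c)}$ must then have codimension at most $4n+4$. ∎

### 2.3. Proof of Theorem 2.3

Put

$$
\eta=\frac1{100\Delta},\quad b=\frac{4n+5}{\eta},\quad M_0=(b^2+1)4^{n+1},\quad M_1=\Delta(M_0+1),\quad M=M_1\Big(\frac b\eta+1\Big).
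$$

Then $M=(2^n\Delta)^{O(1)}$, $M\ge(4n+2)b\Delta$ and $b/M\le\eta$. We use Lemma 2.4 with this $M$. All triples below have degree at most $M$.

Say that $\mathcal B$ *spans* $u$ if there is a set $R_u$ of at most $M_0$ triples on which, with probability at least $1-\eta$, the class of $u$ in $K^*/{\pm H(c)}$ lies in the span of $\mathcal B$. Some list $\mathcal B$ with fewer than $b$ members spans every nonzero $u\in\mathbb R[x]_\Delta$. If not, we could pick $b$ such polynomials, none spanned by its predecessors. On the set given by Lemma 2.5, their expected rank would exceed $\eta b=4n+5$, which is impossible. Fix $\mathcal B$ and the sets $R_u$.

Start with the empty set of triples. Add at most $M_1$ triples whenever this lowers the expected rank of $\mathcal B$ by at least $\eta$. After at most $b/\eta$ steps the process stops at a set $R_0$. Define

$$
Y_u(c)=\mathbf 1_{u\in H(c)}-\mathbf 1_{-u\in H(c)},\qquad s(u)=\mathbb E_{R_0\cup R_u}Y_u.
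$$

To prove (a), let $R$ be the union of $R_0$, the given triples and the $R_{u_i}$. At most $M_1$ triples have been added to $R_0$. Draw $c$ from $\Pr_R$, fix $u=u_i$, and let $c_0,c_u$ be the restrictions of $c$ to $R_0$ and $R_0\cup R_u$. Consider three events:

1. $c$ is consistent. This fails with probability at most $1/M$.
2. $\operatorname{rk}_c\mathcal B=\operatorname{rk}_{c_0}\mathcal B$. By the stopping rule and Lemma 2.4(b), this fails with probability at most $\eta+b/M$.
3. $u$ is congruent modulo $\pm H(c_u)$ to a product $\beta$ of members of $\mathcal B$. This fails with probability at most $\eta+1/M$.

Suppose all three hold and $u\in\pm H(c)$. Then $\beta\in\pm H(c)$, so $\beta\in\pm H(c_0)$ by the second event. Thus $u\in\pm H(c_u)$, and the signs agree by consistency. Therefore $Y_u(c)=Y_u(c_u)$ with probability at least $1-5\eta$.

Condition on $c$ being consistent. Let $\chi$ be $1$ on $H(c)$ and $-1$ at $-1$, and give it independent uniform signs on representatives of a basis of $K^*/{\pm H(c)}$. It respects the given triples, and $\mathbb E[\chi(u)\mid c]=Y_u(c)$. Passing to the marginal and conditioning each cost at most $2/M$. Hence $|s(u)-\mathbb E\chi(u)|\le14\eta$, which proves (a).

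For (b), assume $u_j\ne u$, and apply the same construction to $u_j,u$ and the triple $(u_j,-u,u-u_j)$. Index $3$ puts $u_ju$ in $H(c)$. By Lemma 2.4, $|\mathbb E\chi(u_j)-\mathbb E\chi(u)|\le5\eta$ for large $j$. So $|s(u_j)-s(u)|\le33\eta$. ∎

## 3. Degree and Height Bounds for the Positivstellensatz

In this section, we first treat strict inequalities. Then we pass to closed inequalities and estimate the coefficients.

**Theorem 3.1.** *Let $g_1,\ldots,g_m$ be nonzero, of degrees at most $d$. If $g_1>0,\ldots,g_m>0$ has no real solution, then $\sum\sigma_\nu g_\nu=0$ for some SOS $\sigma_\nu$ of degree $(2^nmd)^{O(n)}$, not all zero.*

The case $m=1$ is a degree bound for Hilbert's 17th problem.

Let $\ell$ be the least integer with $2^\ell>(md+1)(2md+1)^n$, and put

$$
D=2^\ell(2^n\ell md+1)^n=(2^nmd)^{O(n)},\qquad \Delta=D^{C_1}.
$$

We suppose that Assumption 2.1 holds with the $k$ of Theorem 2.3, and derive a contradiction when the absolute constant $C_1$ is large.

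Call a rational function *small* if its numerator and denominator have degree $D^{O(1)}$. Call a matrix *small* if its size is $D^{O(1)}$ and its entries are small. Minors and inverses of small matrices are small. So are sums and products of $D^{O(1)}$ uniformly small matrices.

We write $a\lesssim b$ for $a\le b+D^{O(1)}/\Delta$, and $a\approx b$ if also $b\lesssim a$. Every object below is obtained by a bounded number of nested operations of these kinds. The exponents $O(1)$ are therefore absolute and independent of $C_1$, which is chosen last.

### 3.1. Averaged signatures

For a small $u=u_1/u_2$ in lowest terms, with $u_2=1$ if $u$ is a polynomial, put $s(u)=s(u_1u_2)$. After multiplying by squares of denominators, Theorem 2.3(a) applies to small rational functions.

A *form* will mean a small nonsingular symmetric matrix over $K$. We write $\phi\cong\psi$ if $\psi=U^T\phi U$ with $U$ small and invertible.

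**Lemma 3.2.** *One can assign a real number $s(\phi)$ to each form so that:*

*(a) if $\phi\cong\operatorname{diag}(a_1,\ldots,a_r)$, then $s(\phi)\approx\sum s(a_i)$;*

*(b) up to $\approx$, $s$ is invariant under $\cong$, additive on orthogonal sums, odd, and equal to the signature on real matrices;*

*(c) $s(\phi\otimes\phi)\gtrsim0$;*

*(d) if forms $\phi_j$ with polynomial entries converge coefficientwise to a form $\phi$, then $s(\phi_j)\approx s(\phi)$ for large $j$.*

*Proof.* Call a small ordered basis $v$ *admissible* if the leading principal minors $\mu_0=1,\mu_1,\ldots,\mu_r$ of $\phi$ in that basis are nonzero. A generic real basis is admissible. Fix one and put $s(\phi)=\sum s(\mu_{i-1}\mu_i)$. We show that every admissible basis gives the same value up to $\approx$.

For a sign map $\chi$, consider $\sum\chi(\mu_{i-1}\mu_i)$. Replacing the last basis vector multiplies $\mu_r$ by a square and leaves the sum unchanged. Exchanging $v_i$ and $v_{i+1}$ changes only $\mu_i$, say to $\mu_i'\ne0$. Sylvester's determinant identity gives

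$$
\mu_i\mu_i'=\mu_{i-1}\mu_{i+1}+\lambda^2, \tag{5}
$$

where $\lambda$ is another minor. If $\chi(\mu_{i-1}\mu_{i+1})=-1$, the two affected summands cancel both before and after the exchange. Otherwise $\chi(\mu_i)=\chi(\mu_i')$, provided that $\lambda=0$ or that $\chi$ respects the triple given by (5). So the sum is again unchanged.

Let $v$ be admissible and let $w$ be a generic real basis. For $i+j\le r$, the Gram determinant of $w_1,\ldots,w_j,v_1,\ldots,v_i$ is nonzero. Indeed, it is a polynomial in the $w$'s that does not vanish when they are $v_{i+1},\ldots,v_{i+j}$. For $j=1,\ldots,r$, replace the last vector by $w_j$ and move it to position $j$. This joins $v$ to $w$ through admissible bases in $O(r^2)$ steps. Theorem 2.3(a), applied to their triples, proves the independence of the basis.

Part (a) follows. Every form has a small diagonalization, by Cramer's rule in an admissible basis. Thus (a) and Theorem 2.3(a) give (b), and also

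$$
s(\phi\otimes\phi)\approx\sum_{i,j}s(a_ia_j)\approx\mathbb E\Big(\sum_i\chi(a_i)\Big)^2\ge0.
$$

For (d), use one real basis for $\phi$ and the $\phi_j$, and apply Theorem 2.3(b). ∎

### 3.2. Positivity of trace forms

Let $A$ be an étale $K$-algebra, that is, a finite product of finite field extensions. Suppose it has a basis of size $D^{O(1)}$ with small structure constants. Its elements are *small* if their coordinates are. For a small unit $a$, let $\langle a\rangle_A$ be the form $(u,v)\mapsto\operatorname{Tr}_{A/K}(auv)$.

For a true ordering, the signature of $\langle a\rangle_A$ is the sum of the signs of $a$ over the real points of $A$. The resulting inequality survives for averaged signs.

**Lemma 3.3.** *We have $|s(\langle a\rangle_A)|\lesssim s(\langle1\rangle_A)$.*

*Proof.* Let $r=\dim A$. The case $r=1$ is clear. Let $z$ be a generic real combination of the basis, with characteristic polynomial $Q$. Then $Q^{(j)}(z)$ is a unit for $1\le j\le r$. Indeed, over $\overline K$ this is a nonempty Zariski open condition on the $r$ components of $z$, and real combinations are Zariski dense. In particular $A=K[z]$.

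Write $z_1,z_2$ and $a_1,a_2$ for the two images of $z$ and $a$ in $A\otimes_KA$. This algebra is the product of a diagonal copy of $A$ and of fields $E$ in which $z_1\ne z_2$. The decomposition is given by a small matrix. To see this, factor the characteristic polynomial of a generic real combination of the basis, note that the factors are small by Gauss's lemma, and apply the Chinese remainder theorem.

For $J\subseteq\{1,\ldots,r-1\}$, put $q_J=\prod_{j\in J}Q^{(j)}(z)$ and $\phi_J=\langle q_J\rangle_A\perp\langle aq_J\rangle_A$. In each $E$ put $t_j=Q^{(j)}(z_2)/Q^{(j)}(z_1)$ and $t_J=\prod_{j\in J}t_j$. Decompose $\phi_J\otimes\phi_J$, apply Lemma 3.2(c), and average over $J$. We get

$$
0\lesssim2s(\langle1\rangle_A)+2s(\langle a\rangle_A)+\sum_E\ \sum_{u\in(1,a_1,a_2,a_1a_2)}\pi_E(u), \tag{6}
$$

where $\pi_E(u)$ is the average of $s(\langle ut_J\rangle_E)$ over $J$. We shall show that $\pi_E(u)\approx0$. The lemma then follows from (6) for $a$ and $-a$.

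Fix $E$. For any list of $D^{O(1)}$ uniformly small elements of $E^*$, define $\pi(u)$ by the same average over subproducts. Let $v,w$ be members of the list. Multiplication by $v$ permutes the subproducts up to squares, so $\pi(vu)\approx\pi(u)$. The same holds for $vw$ and $v/w$.

If $v+w\ne0$, the basis $(1,1),(w,-v)$ transforms $\operatorname{diag}(v,w)$ into $\operatorname{diag}(v+w,\,vw(v+w))$. Hence

$$
2\pi(u)\approx\pi(vu)+\pi(wu)\approx2\pi((v+w)u).
$$

Appending an element $y$ to the list replaces $\pi(u)$ by $(\pi(u)+\pi(yu))/2$. So appending a product, a quotient or a nonzero sum of two members preserves $\pi(u)$ up to $\approx$. Each of these estimates is derived afresh for the current list, so the errors only add. If instead $v+w=0$, then $\pi(u)\approx\pi(vwu)\approx-\pi(u)$, and $\pi(u)\approx0$.

It remains to reach $0$ from $1,t_1,\ldots,t_{r-1}$ by $O(r^2)$ additions, multiplications and divisions, through uniformly small elements. Define Bernstein coefficients by

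$$
Q^{(j)}\big(z_1+\lambda(z_2-z_1)\big)=\sum_{i=0}^{r-j}b_{j,i}\binom{r-j}{i}\lambda^i(1-\lambda)^{r-j-i}.
$$

They are small, and differentiation gives $b_{j,i+1}-b_{j,i}=(z_2-z_1)b_{j+1,i}/(r-j)$. For $j\ge1$ put $y_{j,i}=b_{j,i}/b_{j,0}$, so that $y_{j,0}=1$. For $1\le j<r$ we have $y_{j,r-j}=t_j$, and the difference formula yields

$$
y_{j,i}\sum_ly_{j+1,l}=\sum_{l\ge i}y_{j+1,l}+t_j\sum_{l<i}y_{j+1,l}.
$$

Since $Q(z_1)=Q(z_2)=0$ and $z_1\ne z_2$, it also yields $\sum_ly_{1,l}=0$.

Compute the $y_{j,i}$ and their partial sums for $j=r-1,\ldots,1$ by these formulas, and stop at the first zero. That zero arises from an addition. All earlier values are uniformly small by their expressions in the $b_{j,i}$. ∎

### 3.3. Iterated Jacobians

*Proof of Theorem 3.1.* By Milnor's bound [13] for the hypersurface $y\prod g_j=1$, the $g_j$ realize at most $(md+1)(2md+1)^n<2^\ell$ sign vectors without zeros. Each contains a minus sign, so a random subproduct of the $g_j$ is negative on it with probability $1/2$. Thus there are subproducts $f_1,\ldots,f_\ell$ for which the open set $\{f_1>0,\ldots,f_\ell>0\}$ is empty.

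Give $z_1,\ldots,z_n$ weight $1$ and $z_{n+1},\ldots,z_{n+\ell}$ weight $md$. We construct real polynomials $F_i(z)$, in decreasing order of $i$, of the shape

$$
F_i=c_iz_i^{e_i}+\text{terms of lower weight},\qquad c_i\ne0. \tag{7}
$$

For $0\le j\le n$ define

$$
A_j=K[z_{j+1},\ldots,z_{n+\ell}]\big/\big\langle F_i(x_1,\ldots,x_j,z_{j+1},\ldots,z_{n+\ell}):i>j\big\rangle,
$$

$$
J_j=\det(\partial F_i/\partial z_l)_{i,l>j},\qquad \omega_j=\sum_{i>j}(e_i-1)\operatorname{wt}(z_i).
$$

By (7), the monomials with exponents below the $e_i$ form a basis of $A_j$, and reduction to this basis never increases the weight. The weight of $J_j$ is at most $\omega_j$. We shall keep $A_j$ étale, and we put $N_j=s(\langle1\rangle_{A_j})$.

*The first algebra.* Let $F_{n+i}=z_{n+i}^2-f_i(z_1,\ldots,z_n)+\delta$ with $\delta>0$. These polynomials have no common real zero. The form $\langle1\rangle_{A_n}$ is diagonal, and its entries are $2^\ell$ times the subproducts of the $f_i-\delta$. Every sign map is $1$ on the $f_i$. By Lemma 3.2(d), for small $\delta$ the algebra $A_n$ is étale and

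$$
N_n\approx2^\ell. \tag{8}
$$

*The next equation.* Suppose $A_j$ is étale and $j\ge1$. Put

$$
e_j=\omega_j+1,\qquad F_j=J_j+\delta z_j^{e_j}+\delta',
$$

with new real constants $\delta\ne0$ and $\delta'$. Then $\omega_{j-1}=2\omega_j$. Hence all $A_j$ have dimension at most $D$, and their structure constants are polynomials of degree at most $2D$, uniformly in $j$. For sufficiently small $\delta,\delta'$, Lemma 3.2 gives

$$
N_j\approx s(\langle J_j^2\rangle_{A_j})\approx s(\langle F_jJ_j\rangle_{A_j}). \tag{9}
$$

We can also make $A_{j-1}$ étale. With $z_1,\ldots,z_{j-1}$ set to $x_1,\ldots,x_{j-1}$, the equations $F_i=0$, $i>j$, define a curve over $\overline K$ that is finite over the $z_j$-line. Since $A_j$ is étale, $J_j$ has only finitely many zeros on it, and the curve is smooth elsewhere. Choose $-\delta'$ different from the values of $J_j+\delta z_j^{e_j}$ at these zeros and from its finitely many critical values on the rest of the curve. Then all zeros defining $A_{j-1}$ are simple.

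*Comparing $N_j$ and $N_{j-1}$.* In the definition of $A_{j-1}$, replace $F_j$ by $(z_j-x_j)F_j$, and call the resulting algebra $A$. The zeros defining $A_{j-1}$ are algebraic over $\mathbb R(x_1,\ldots,x_{j-1})$, so $z_j\ne x_j$ at each of them. Therefore $A=A_j\times A_{j-1}$, by a small change of basis. The Jacobian $J$ of the new system is a unit, and it equals $F_jJ_j$ on $A_j$.

The new system has the shape (7) over $K$. Its top basis monomial $z^\alpha$ has the odd weight $2\omega_j+1$. The Euler–Jacobi formula states that

$$
\operatorname{Tr}_{A/K}(u/J)=0\qquad\text{if }\operatorname{wt}(u)\le2\omega_j. \tag{10}
$$

We recall its proof. At a zero $\zeta$, use divided differences to write the column of equations as a matrix times $z-\zeta$. The determinant $\Theta_\zeta$ of that matrix equals $J(\zeta)$ at $\zeta$ and vanishes at the other zeros. It is $cz^\alpha$ plus terms of lower weight, with $c\ne0$ independent of $\zeta$. Comparing the coefficients of $z^\alpha$ in $u=\sum_\zeta u(\zeta)\Theta_\zeta/J(\zeta)$ proves (10).

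By the symmetry $z^\beta\mapsto z^{\alpha-\beta}$, exactly half of the basis monomials have weight at most $\omega_j$. By (10), they span a totally isotropic subspace of $\langle1/J\rangle_A$. Block elimination gives $\langle1/J\rangle_A\cong\operatorname{diag}(I,-I)$. Since $\langle J\rangle_A\cong\langle1/J\rangle_A$, it follows from (9) and Lemma 3.3 that

$$
N_j\approx s(\langle J\rangle_{A_j})\approx-s(\langle J\rangle_{A_{j-1}})\lesssim N_{j-1}.
$$

Finally, $\langle1\rangle_{A_0}$ is a real matrix. By Hermite's theorem its signature is the number of common real zeros of all the $F_i$, which is zero. With (8) we obtain $2^\ell\le D^{O(1)}/\Delta$. This is false for large $C_1$. ∎

### 3.4. Closed inequalities and coefficient sizes

We use the following case of quantifier elimination [1, Theorem 14.16].

**Theorem 3.4.** *Consider a formula with $n$ existentially quantified variables, at most two free variables, and $m$ polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula with $(md)^{O(n)}$ polynomials of degree $d^{O(n)}$. Integer input of bit length $\tau$ gives integer output of bit length $\tau d^{O(n)}$.*

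Put $\theta=1+\sum x_i^2$. The next lemma is a standard Łojasiewicz inequality.

**Lemma 3.5.** *Under the hypothesis of Theorem 1.2, there are $r=O(n)$ and $0<c\le1$ such that $\min_jg_j\le-c\,\theta^{-d^r}$ on $\mathbb R^n$. For integer data as in (b), we may take $\log(1/c)\le\tau d^{O(n)}$.*

*Proof.* The function $\psi(y)=\min_{\theta(x)\le y}\max_j(-g_j(x))$ is positive and nonincreasing for $y\ge1$. Apply Theorem 3.4 to its epigraph. Each point $(y,\psi(y))$ is a zero of one of finitely many nonzero polynomials $\sum_ia_i(y)t^i$ of degree at most $e=d^{O(n)}$. Dividing by powers of $t$, we may assume $a_0\ne0$.

For large $y$, the values $|a_0(y)|$ are bounded away from zero, while $|a_i(y)|$ is at most a constant times $y^e$. Hence $\psi(y)\ge c'y^{-e}$. Monotonicity covers the smaller $y$.

If the coefficients are integers bounded by $H$, then $|a_0(y)|\ge1/2$ for $y\ge2H+1$. So we may take $1/c=2(e+1)^2H(2H+1)^e$. ∎

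*Proof of Theorem 1.2.* (a) Put $e=d^r$. In the $n'=n+r+1$ variables $(x,y_0,\ldots,y_r)$, let $G$ be the list

$$
1-\theta y_0,\qquad y_i\ \ (0\le i\le r),\qquad y_i^d-y_{i+1}\ \ (0\le i<r),\qquad g_j+cy_r\ \ (1\le j\le m).
$$

If all were positive, we would have $y_r<\theta^{-e}$ and $g_j>-c\theta^{-e}$ for every $j$, contrary to Lemma 3.5. Their degrees are at most $d+1$. Theorem 3.1 gives an identity

$$
\sum_\nu G_\nu\sum_iu_{\nu,i}^2=0,\qquad \deg u_{\nu,i}\le k=(2^nmd)^{O(n)}. \tag{11}
$$

We use at most $\binom{n'+k}{n'}$ squares for each $\nu$. Scale the identity so that all $\|u_{\nu,i}\|\le1$, with equality for some $q=u_{\nu_0,i_0}$.

Work in $\mathbb R[x,1/\theta]$, and let $P'$ be the preordering generated there by the $g_j$. Put $a_0=1/2$ and $a_{i+1}=a_i^d/2$. For $t\in\mathbb R^{n'}$ define

$$
\Phi_t(x)=\big(x,\ a_0\theta^{-1},\ a_1\theta^{-d},\ldots,a_r\theta^{-d^r}\big)+t\,\theta^{-e-d}.
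$$

With $\lambda=ca_r/2$, each member $G_i$ of the list satisfies $G_i\circ\Phi_0-2\lambda\theta^{-e}\in P'$. For $t\in[0,\rho]^{n'}$ and $\rho\le1$, expansion gives

$$
G_i\circ\Phi_t-G_i\circ\Phi_0=\theta^{-e}\sum_{|\beta|\le l}c_{\beta,l}\,x^\beta\theta^{-l},\qquad \sum|c_{\beta,l}|\le2^{d+1}\|G_i\|\rho.
$$

For $|\beta|\le l$, the element

$$
2(1\pm x^\beta\theta^{-l})=(1\pm x^\beta\theta^{-l})^2+(\theta^{2l}-x^{2\beta})\theta^{-2l}
$$

is SOS. Taking $\rho=\lambda/(2^{d+1}\max\|G_i\|)$, we get $G_i\circ\Phi_t-\lambda\theta^{-e}\in P'$.

Substitute $\Phi_t$ in (11) and isolate the term $(\lambda\theta^{-e})^{|\nu_0|}(q\circ\Phi_t)^2$. Since $\theta$ is SOS, we find

$$
-(q\circ\Phi_t)^2\in P'\qquad\text{for all }t\in[0,\rho]^{n'}. \tag{12}
$$

Choose $w\in\{0,\ldots,k\}^{n'}$ maximizing $|q(w)|$, so that $q(w)\ne0$. Interpolate $t\mapsto q\circ\Phi_t$ on the grid $(\rho/k)\{0,\ldots,k\}^{n'}$, and evaluate at $t=\theta^{e+d}(w-\Phi_0(x))$. This gives

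$$
q(w)=\sum_t\lambda_t(x)\,q\circ\Phi_t,
$$

where $t$ runs over the grid and the $\lambda_t$ are polynomials. By Lagrange's identity, $(\sum\lambda_t^2)(\sum(q\circ\Phi_t)^2)-q(w)^2$ is SOS. So (12) implies $-1\in P'$.

Clearing denominators gives $-\theta^{2l}\in P(g)$ for some $l$. Adding the SOS $\theta^{2l}-1$ gives (2). All degrees in $x$ and $1/\theta$ were polynomial in $k,e,n,m,d$, which proves (a).

(b) Let $B'$ denote any quantity bounded by $(2^nmd)^{O(n)}$. Measure a representation $\sum g_\nu u^2$ by $\sum\|u\|^2$, treating $1/\theta$ as a variable until it is cleared. The identity (11) has size at most $2^{B'}$.

By Lemma 3.5 and $a_r\ge2^{-2e}$, both $1/\lambda$ and $1/\rho$ are at most $2^{\tau B'}$. The grid has at most $2^{B'}$ points, and Lagrange's interpolation formula gives $\|\lambda_t\|\le2^{\tau B'}$. The same formula and $\|q\|=1$ give $|q(w)|\ge2^{-B'}$.

The construction in (a) has a bounded number of stages. Each forms sums of at most $2^{B'}$ products of at most $B'$ factors. Since $\|\cdot\|$ is submultiplicative, the final size is at most $2^{\tau B'}$.

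(c) Let $P_{\mathbb Q}$ be the preordering with rational Gram matrices. It contains each $R-x_i^2$, and hence $A^2-x^{2\beta}$ for $A=R^{|\beta|}$. The identity

$$
2A(A\pm x^\beta)=(A\pm x^\beta)^2+A^2-x^{2\beta}
$$

shows that it contains $R^{|\beta|}\pm x^\beta$.

We now round the certificate, as is usual in exact SOS computation [16]. Rounding the polynomials that are squared in (2) to $\tau B'$ binary places gives $-1+\epsilon(x)\in P_{\mathbb Q}$, with $\|\epsilon\|R^{\deg\epsilon}\le1/2$. By the preceding paragraph, $1/2-\epsilon\in P_{\mathbb Q}$. Add these two elements and double. The result is (2), with degrees at most $B'$ and with Gram entries whose numerators and common denominator have bit length at most $\tau B'$. ∎

## 4. Revisiting the Jacobian SDP Relaxation

In this section, we bound the order of exactness and apply the bound to rational functions. Then we show that the exponents cannot be improved by more than a constant factor.

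### 4.1. The order of exactness

We recall the construction in [14]. For each $J\subseteq\{1,\ldots,m_2\}$ with $m_1+|J|<n$, multiply the maximal minors of $[\nabla f\ \ \nabla h\ \ \nabla g_J]$ by $\prod_{j\notin J}g_j$. Call the products $\varphi_i$. Their degrees are at most $(n+m_2)d$. One may also use Nie's shorter list of combinations of these minors, which has the same zeros.

Let $I$ be the ideal generated by the $h_i$ and $\varphi_i$. Let $I^{(N)}$ and $P^{(N)}$ be the parts of $I$ and $P(g)$ represented by summands of degree at most $2N$. The relaxations are

$$
f_N^{(1)}=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }I^{(N)}+P^{(N)}\},
$$

$$
f_N^{(2)}=\sup\{\gamma:f-\gamma\in I^{(N)}+P^{(N)}\},
$$

where $L$ ranges over linear functionals on $\mathbb R[x]_{2N}$.

*Proof of Theorem 1.1.* We may assume $f$ is nonconstant. Here $B'$ denotes any quantity bounded by $(2^n(m_2+1)d)^{O(n)}$.

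Let $Z$ be the set of points of $S$ at which all $\varphi_i$ vanish. A point of $S$ is in $Z$ exactly when $\nabla f$ and the gradients of the active constraints are dependent. So $Z$ consists of the singular points and of the critical points of $f$ on the manifolds of nonsingular points with a fixed active set. It contains every minimizer, whence $f_N^{(2)}\le f_N^{(1)}\le f_{\min}$.

By the semialgebraic Sard theorem, $f$ takes finitely many values $f_{\min}=v_1<\cdots<v_r$ on $Z$. Describing $Z$ by the $g_j$ and the inequality $-\sum h_i^2-\sum\varphi_i^2\ge0$, we get $r\le B'$ from Theorem 3.4.

The polynomials

$$
\gamma_0=v_1-f,\qquad \gamma_i=(f-v_i)(v_{i+1}-f)\ \ (0<i<r),\qquad \gamma_r=f-v_r
$$

are nonpositive on $Z$. Apply Theorem 1.2(a) to $Z$ together with $y^2\gamma_i=1$. Take the part that is even in $y$, substitute $y^2=1/\gamma_i$, and clear denominators. With one integer $1\le e\le B'$, we obtain

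$$
-\gamma_it_i'\equiv\gamma_i^{2e}+t_i\pmod I,\qquad t_i,t_i'\in P(g).
$$

Put $p_0=\prod(f-v_i)$, so that $\prod(-\gamma_i)=-p_0^2$. Multiplying the congruences gives $-p_0^{4e}\in I^{(B')}+P^{(B')}$.

Let $\ell_i$ be the Lagrange polynomials for the $v_i$, and put

$$
\sigma=\sum_i(v_i-v_1)\ell_i(f)^2,\qquad a=f-v_1-\sigma.
$$

Then $p_0$ divides $a$, so $-a^{4e}\in I^{(B')}+P^{(B')}$. Following Nie [15], for $\varepsilon>0$ we write

$$
f-f_{\min}+\varepsilon=\sigma+\varepsilon\big(1+a/\varepsilon+(a/\varepsilon)^{4e}\big)+\varepsilon^{1-4e}(-a^{4e}).
$$

The univariate polynomial $1+t+t^{4e}$ is nonnegative, hence SOS. Thus the right side lies in $I^{(B')}+P^{(B')}$, with $B'$ independent of $\varepsilon$. ∎

### 4.2. Minimizing rational functions

Let $p,q$ have degrees at most $d$ and not both be constant. Suppose $q\ge0$ on $S$. Let $r^*$ be the infimum of $p/q$ on $S\cap\{q>0\}$. Homogenize $p$ and $q$ to the common degree $\max\{\deg p,\deg q\}$, obtaining $\tilde p$ and $\tilde q$. The reformulation of [3] is

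$$
s^*:=\inf\ \tilde p\quad\text{s.t.}\quad \tilde q=1,\quad h_i^{hom}=0,\quad g_j^{hom}\ge0,\quad x_0\ge0. \tag{13}
$$

The set $S$ is *closed at infinity* if every nonzero solution of $h^{hom}=0$, $g^{hom}\ge0$, $x_0=0$ is a limit of solutions with $x_0>0$.

**Corollary 4.1.** *Suppose $s^*$ is attained.*

*(a) If $S$ is closed at infinity and (13) has finitely many singular feasible points, its Jacobian SDP relaxations have value $r^*$ from order $(2^n(m_2+1)d)^{O(n)}$ on.*

*(b) If there are no $h_i$ or $g_j$, and $x_0\ge0$ is dropped, the same holds with no further assumption.*

*Proof.* The values of $\tilde p$ at feasible points with $x_0\ne0$ are exactly the values of $p/q$. The other feasible points are limits of these, after rescaling. Hence $r^*=s^*$, as in [3, Theorem 2.3]. In (b), Euler's formula shows that $\tilde q=1$ has no singular points. Now apply Theorem 1.1 in $n+1$ variables. ∎

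### 4.3. Lower bounds

The examples use chains of powers, as do Grigoriev and Vorobjov [2].

**Example 4.2.** Let $n=r+2$ with $r\ge1$, and consider

$$
\min\ w\quad\text{s.t.}\quad 1-yx_1=0,\quad x_{i+1}-x_i^d=0\ \ (i<r),\quad x_r(1-w)=0.
$$

The constraints define a curve on which $w=1$, and their gradients are independent at all of its complex points. There is one Jacobian polynomial,

$$
\varphi=\pm d^{r-1}(1-w)\,x_1\prod_{i<r}x_i^{d-1}.
$$

Substitute $x_i=t^{d^{i-1}}$, $y=1/t$ and $w=0$. As $t\to0$, all constraints and $\varphi$ are bounded by a constant times $|t|^{d^{r-1}}$. A multiplier of degree at most $2N$ is bounded by a constant times $|t|^{-2N}$. So if $2N<d^{n-3}$, then $w-\gamma\in I^{(N)}+P^{(N)}$ forces $\gamma\le0$.

Thus $f_N^{(2)}\le0<f_{\min}$ for $N<d^{n-3}/2$. This bound concerns the SOS relaxation, and hence the order at which both relaxations are exact.

**Example 4.3.** In $n=r+1$ variables, take the polynomials $\pm(1-yx_1)$, $\pm(x_{i+1}-x_i^d)$ for $i<r$, and $-x_r$. They cannot all be nonnegative. On the curve $x_i=t^{d^{i-1}}$, $y=1/t$, identity (2) gives $\sigma\,t^{d^{r-1}}\ge1$, where $\sigma$ is the multiplier of $-x_r$. Letting $t\to0^+$ shows that $\deg\sigma\ge d^{n-2}$.

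**Example 4.4.** Take $\pm(2^\tau x_1-1)$, $\pm(x_{i+1}-x_i^d)$ for $i<n$, and $-x_n$. Evaluate (2) at $x_i=2^{-\tau d^{i-1}}$. The multiplier $\sigma$ of $-x_n$ must satisfy $\|\sigma\|\ge2^{\tau d^{n-1}}$, whatever its degree.
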